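\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\tE{\widetilde{\mathbb E}}
\def\tP{\widetilde P}
\def\KC{\mathrm{KC}}
\def\KL{\mathrm{KL}}
\def\Var{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Counting the Bits Lost by Multivariate Rank Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank test of Ryabko and Schmidhuber orders two samples from $\R^d$ by interleaving the binary digits of the coordinates, and compresses the resulting word of sample labels. We find how much evidence against homogeneity is lost in this way. For any two different smooth positive densities on the unit cube, the number of bits saved by an ideal compressor falls short of the log-likelihood ratio by a quantity of exact order $n^{(d-1)/(d+1)}$ if $d\ge3$, and $n^{1/3}(\log n)^{2/3}$ if $d=2$. No other test based on the same word does better.

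In the worst case every ordering fixed in advance loses at least order $n^{(d-1)/(d+1)}$, and the Hilbert curve attains this. Replacing binary digits by successive medians reduces the loss to $n^{1-2/d}$ for $d\ge3$, which is optimal among all orderings, and to $O(\log n)$ in the plane. The rates for interleaving and for medians carry over to testing independence of two components.
\end{abstract}

\section{Introduction}
We consider the problem of testing homogeneity: two independent i.i.d.\ samples from $\R^d$, of total size $n$, are given, and $H_0$ says that their distributions coincide. We also consider testing component independence, where $H_0$ says that the components of each element of a single sample are independent.

Ryabko and Schmidhuber \cite{rs}, extending the approach of \cite{ra}, solve both problems with a data compressor. They arrange the joint sample in a sequence, keep only the word of labels that tells which sample each point came from, and reject $H_0$ if this word can be compressed. For $d>1$ the points are first made into real numbers by interleaving the digits of their coordinates. It is shown in \cite{rs} that with an ideal compressor, one that reaches Kolmogorov complexity, the test is consistent against every alternative.

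Interleaving is one-to-one, so it may appear to cost nothing, and the dimension plays no role in the results of \cite{rs}. But the compressor never sees the interleaved numbers. It sees their ranks, and a small uncertainty about a number is a much larger uncertainty about the point it encodes. We ask \emph{how many bits of evidence are lost, and whether another ordering would lose fewer}.

The first-order answer is classical. H\'ajek \cite{haj} showed that on the line ranks are asymptotically sufficient in the Bahadur sense. This corresponds to a loss of $o(n)$ bits, and a one-to-one map carries it to any dimension. The finer results known to us concern other settings. For Lehmann alternatives on the line, the rank log-likelihood ratio is a random walk plus a small remainder \cite{lai,nz}. Deficiencies of univariate rank tests under contiguous alternatives are computed in \cite{bz}. Second-order terms for two-sample tests on finite alphabets are found in \cite{hrk}, where the passage to larger spaces is described as challenging. Multivariate distribution-free tests have been built from statistically equivalent blocks \cite{and}, short Hamiltonian paths \cite{bmg} and optimal transport ranks \cite{ds}; for the Pitman efficiency of the last see \cite{dbs}. We know of no earlier result on the size of the loss under a fixed multivariate alternative.

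In this work we find its order for smooth positive densities on the cube:
\begin{center}
\begin{tabular}{lcc}
 & $d=2$ & $d\ge3$\\ \hline
interleaving, every alternative & $n^{1/3}(\log n)^{2/3}$ & $n^{(d-1)/(d+1)}$\\
best fixed ordering, worst case & $n^{1/3}$ & $n^{(d-1)/(d+1)}$\\
best of all orderings, worst case & $O(\log n)$ & $n^{1-2/d}$
\end{tabular}
\end{center}
The lower bounds hold for all tests based on the word of labels, even those that know the alternative. The upper bounds are attained by any ideal compressor, which does not know it; the entry $O(\log n)$ needs computable densities. Thus interleaving has the optimal rate among fixed orderings in every dimension except two. The log-likelihood ratio itself fluctuates on the scale $\sqrt n$. The loss reaches this scale in dimension three for fixed orderings, and in dimension four for arbitrary ones. We do not identify the constants in these rates, and make no claim about particular real-life compressors.

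Some of the tools are borrowed. The Cauchy--Schwarz step in Proposition~\ref{p:low} is the Hellinger-affinity bound on mutual information, familiar from the cutoff rate of a channel and from \cite{ho}. Splitting at successive medians is the $k$-d tree of \cite{ben}; it is used to approximate optimal transport in \cite{zwz}. The last row of the table is the quadratic cost of optimal matching, and the multiscale estimate behind it is in the spirit of \cite{akt}. The second moment computation in Section~\ref{s:ind} is known from database alignment \cite{ph}.

\section{Homogeneity testing}
Let $d\ge2$. The samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_k$ are independent and i.i.d., with densities $f$ and $g$ on $[0,1]^d$. Put $n=m+k$, $p=k/n$, $q=m/n$ and $N=\binom nk$. We assume that $p_0\le p\le 1-p_0$ for a fixed $p_0>0$, and that $n$ is large. Logarithms are to base~2.

An \emph{ordering} is a measurable rule that arranges the joint sample in a sequence $W=(W_1,\dots,W_n)$ without looking at the labels; equal points are arranged at random. It may depend on $n$. It is \emph{fixed} if it sorts the points by the values of a one-to-one Borel map $\sigma:[0,1]^d\to\R$. \emph{Interleaving} is the fixed ordering in which $\sigma(x)$ has as binary digits the first digits of $x_1,\dots,x_d$, then their second digits, and so on. The \emph{Hilbert ordering} follows the Hilbert curve (see \cite{heo}). Both visit the dyadic cubes of any given side one after another. In the Hilbert ordering consecutive cubes have a common face.

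Let $A=A_1\dots A_n$, where $A_i=0$ if $W_i$ belongs to the first sample and $A_i=1$ otherwise. A \emph{code} is an injective map $\phi$ from binary words to binary words. It is \emph{ideal} if $|\phi(a)|\le\KC(a)+\mathrm{const}$ for all $a$, where $\KC$ is plain Kolmogorov complexity \cite{lv}. The test $G_\phi$ of \cite{rs} rejects $H_0$ when the saving
$$S:=\log N-|\phi(A)|$$
is at least $\log(1/\alpha)$. Under $H_0$, for any ordering and given $W$, the word $A$ is uniformly distributed on the $N$ words with $k$ ones. There are fewer than $2^{t+1}$ words of length at most $t$, so the Type~I error is at most $2\alpha$. The factor 2 will not matter.

\begin{definition}[regular alternatives]
The pair $(f,g)$ is \emph{regular} if $f\ne g$ and both densities are positive and continuously differentiable on $[0,1]^d$. A regular pair is \emph{describable} if $f$ and $g$ are both computable or both of class $C^4$.
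\end{definition}

From now on $(f,g)$ is regular, and $P$, $\E$ refer to this alternative. The letters $c,C$ denote positive constants, which may change from line to line. They depend only on $d,p_0,f,g$ and, in the upper bounds, on the ideal code.

\begin{definition}[loss]
Let $\mu=qf+pg$ and
$$L:=\sum_{i=1}^m\log\frac{f(X_i)}{\mu(X_i)}+\sum_{i=1}^k\log\frac{g(Y_i)}{\mu(Y_i)}.$$
The \emph{loss} of a code and an ordering is $\Lambda:=L-S$.
\end{definition}

Note that $\E L=nJ$, where $J=q\KL(f\|\mu)+p\KL(g\|\mu)$ is the Jensen--Shannon divergence. Let $\eta=pg/\mu$. This function is Lipschitz and takes values in $[c,1-c]$. Put
$$w(a|W):=\prod_{i=1}^n\eta(W_i)^{a_i}(1-\eta(W_i))^{1-a_i},\qquad\beta:=Np^kq^m.$$
Then $\frac1{n+1}\le\beta\le1$, and $\beta\ge c/\sqrt n$ by Stirling's formula. Since $w(A|W)=p^kq^m2^L$,
\begin{equation}\label{e:loss}
\Lambda=|\phi(A)|+\log w(A|W)-\log\beta .
\end{equation}

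The following standard argument shows that $L$ is, up to $O(\log n)$, the evidence available to tests that see all the data.

\begin{proposition}[the benchmark]\label{p:bench}
Any test of $H_0$ with Type~I error at most $\alpha$ satisfies $P\{\text{reject}\}\le P\{L>\log(1/\alpha)-t\}+2^{-t}$ for all $t$. The test that rejects when $L\ge\log((n+1)/\alpha)$ has Type~I error at most $\alpha$ on the whole of $H_0$.
\end{proposition}
\begin{proof}
The first claim holds because $2^L$ is the likelihood ratio of $(f,g)$ to $(\mu,\mu)\in H_0$. For the second, put $\eta=p$ outside the cube, so that points there contribute $0$ to $L$. Under $H_0$ the conditional mean of $\beta2^L=Nw(A|W)$ given $W$ is at most $\sum_aw(a|W)=1$. Apply Markov's inequality.
\end{proof}

\begin{remark}
Lower bounds on $\Lambda$ that hold for all codes apply to all tests based on $A$. Indeed, let $\hat p(A)$ be any valid $p$-value, and list the $N$ words in increasing order of $\hat p$. The $i$th word has $\hat p\ge i/N$ and can be given a codeword of length $\lfloor\log i\rfloor$. For this code $-\log\hat p(A)\le S$.
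\end{remark}

Informally, the loss arises in the following way. A decoder who knows $f$ and $g$ knows how labels are distributed at each place in the cube, but does not know where $W_i$ is. Over $\ell$ consecutive letters the position along the ordering drifts by about $\sqrt\ell/n$. This is a distance of about $(\sqrt\ell/n)^{1/d}$ in the cube, and it wastes about $\ell(\sqrt\ell/n)^{2/d}$ bits. Correcting the drift takes a constant number of bits. The two costs balance at $\ell=n^{2/(d+1)}$, and there are then $n^{(d-1)/(d+1)}$ corrections. The logarithm in the plane will come from the jumps of interleaving, which there contribute equally at all scales.

For the proofs we use an auxiliary law $\tP$, with expectation $\tE$. Under $\tP$ the $n$ points are i.i.d.\ with density $\mu$, and a point $x$ receives the label 1 with probability $\eta(x)$, independently of the others. Thus $\tP\{A=a|W\}=w(a|W)$. If $K$ is the number of ones, then $\tP\{K=k\}=\beta$, and the law of $(W,A)$ under $P$ is $\tP\{\cdot\,|K=k\}$. Fourier inversion and the bound $|1-\eta+\eta e^{it}|\le e^{-ct^2}$ for $|t|\le\pi$ give
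\begin{equation}\label{e:anti}
\tP\{K=k|W\}\le C/\sqrt n\le C\beta .
\end{equation}
Hence, for nonnegative functions $F$,
\begin{equation}\label{e:transfer}
\E F(W,A)\le\beta^{-1}\tE F(W,A),\qquad\E F(W)\le C\,\tE F(W).
\end{equation}

The next two propositions reduce the problem to the question of how well $W$ can be guessed. For a real or vector function $\chi$ on the cube, put
$$\Omega(\chi):=\sup_{y_1,\dots,y_n}\tE\exp\Big(-\frac18\sum_{i=1}^n\|\chi(W_i)-y_i\|^2\Big).$$
For $1\le j\le d$ the $j$th \emph{linear alternative} is $f(x)=\frac32-x_j$, $g(x)=\frac12+x_j$, with $m=k$. Its law is denoted by $P_j$. For each of these alternatives $\mu$ is uniform.

\begin{proposition}[lower bounds on the loss]\label{p:low}
Consider any ordering.

(i) For every code, $\E2^{-\Lambda/2}\le(n+1)\,\Omega(\eta)^{1/2}$. In particular, the negative part of $\Lambda$ has mean at most $C\log n$.

(ii) Suppose that for uniform $\mu$ the identity map satisfies $\Omega(\mathrm{id})\le e^{-\rho_n}$, where $\rho_n/\log n\to\infty$. Then for every code, which may depend on $j$,
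$$\max_jP_j\{\Lambda\ge c\rho_n\}\ge c\quad\text{and}\quad\max_j\E_j\Lambda\ge c\rho_n.$$
\end{proposition}
\begin{proof}
(i) By injectivity, $\sum_{a\in\{0,1\}^n}2^{-|\phi(a)|}\le n+1$: each length below $n$ contributes at most 1, and so do all the other lengths together. Let $W'$ be an independent copy of $W$ under $\tP$. By~(\ref{e:loss}) and the Cauchy--Schwarz inequality,
$$\tE2^{-\Lambda/2}=\beta^{1/2}\sum_a2^{-|\phi(a)|/2}\,\tE\sqrt{w(a|W)}
\le\Big(\beta(n+1)\,\tE\sum_a\sqrt{w(a|W)w(a|W')}\Big)^{1/2}.$$
The last sum is a product over $i$ of affinities between Bernoulli laws, and
$$\sqrt{st}+\sqrt{(1-s)(1-t)}\le\sqrt{1-(s-t)^2}\le e^{-(s-t)^2/2}.$$
Conditioning on $W'$, we see that its mean is at most $\Omega(\eta)$. Now use~(\ref{e:transfer}). The claim about the negative part follows from $\Omega\le1$ and Jensen's inequality.

(ii) Draw $n$ uniform points and attach to them $d$ words $A^1,\dots,A^d$, conditionally independent given $W$, where $A^j$ is generated with $\eta^j(x)=\frac14+\frac{x_j}2$. Define $\Lambda_j$ by~(\ref{e:loss}) for the $j$th word. Since $\frac12\sum_j(\eta^j(x)-\eta^j(x'))^2=\frac18\|x-x'\|^2$, the computation above, applied to the $d$-tuple of words, gives
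$$\tE2^{-(\Lambda_1+\dots+\Lambda_d)/2}\le(\beta(n+1))^{d/2}\,\Omega(\mathrm{id})^{1/2}.$$
The number of ones in $A^j$ does not depend on the ordering, and is generated from the $j$th coordinates alone. These $d$ numbers are therefore independent, and they all equal $k$ with probability $\beta^d$. Let $P^*$ be the law conditioned on this event. By Markov's inequality,
$$P^*\Big\{\sum_j\Lambda_j\le\rho_n/2\Big\}\le2^{\rho_n/4}(n+1)^de^{-\rho_n/2}\to0 .$$
So $P^*\{\Lambda_j\ge\rho_n/(2d)\}\ge1/(2d)$ for some $j$. The density of $(W,A^j)$ under $P^*$ with respect to $P_j$ is $\prod_{l\ne j}\beta^{-1}\tP\{A^l\text{ has $k$ ones}\,|W\}$, which is at most $C$ by~(\ref{e:anti}). This proves the first inequality. The second follows from it and from~(i).
\end{proof}

Call an ordering \emph{effective} if an algorithm finds it from finitely many binary digits of the points, for Lebesgue almost every sample. Interleaving and the Hilbert ordering are effective.

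\begin{proposition}[upper bounds on the loss]\label{p:up}
Let the ordering be effective, the code ideal, and $(f,g)$ describable. Let $T$ be a function of $W$ with countably many values, $\nu$ a probability distribution on these values, and $y_i(T)$ numbers in the range of $\eta$. Put
$$R:=\tE\Big[-\log\nu(T)+\sum_{i=1}^n\big(\eta(W_i)-y_i(T)\big)^2\Big].$$
Then $\E|\Lambda|\le C(R+\epsilon_n)$, where $\epsilon_n=\log n$ for computable densities and $\epsilon_n=n^{d/(d+8)}\log n$ for densities of class $C^4$.
\end{proposition}
\begin{proof}
Let $H(A)$ be the entropy of $A$ under $P$. We first show that
\begin{equation}\label{e:kc}
\E|\phi(A)|\le H(A)+C\epsilon_n.
\end{equation}
In the $C^4$ case, divide the cube into $b^d$ equal cubes, where $b=\lceil n^{1/(d+8)}\rceil$. On each of them replace $f$ and $g$ by their cubic Taylor polynomials, with coefficients rounded to multiples of $1/n$, and then normalize. The resulting densities $f',g'$ are within $Cb^{-4}$ of $f,g$, and are described by $Cb^d\log n$ bits. In the computable case take $f'=f$ and $g'=g$.

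The law $P'$ of $A$ under $(f',g')$ can be approximated effectively from below, given this description and $m,k$. By the coding theorem \cite{lv}, $\KC(a)\le-\log P'(a)+C\epsilon_n$. By data processing,
$$\E[-\log P'(A)]-H(A)\le m\KL(f\|f')+k\KL(g\|g').$$
The right side is $0$ in the computable case and at most $Cnb^{-8}$ in the other. This proves~(\ref{e:kc}).

Let $w_t$ be the law of $n$ independent bits with means $y_i(t)$. Comparing the law of $A$ with the mixture $\sum_t\nu(t)w_t$ gives $H(A)\le\E[-\log\nu(T)-\log w_T(A)]$. Put $Z=w(A|W)/w_T(A)$ and
$$\bar Z:=\tE[Z|W]=\prod_i\Big(1+\frac{(\eta(W_i)-y_i(T))^2}{y_i(T)(1-y_i(T))}\Big).$$
By Jensen's inequality and the first part of~(\ref{e:transfer}), $\E\log(Z/\bar Z)\le-\log\beta$. By the second part, $\E[-\log\nu(T)+\log\bar Z]\le CR$. Hence
$$H(A)+\E\log w(A|W)\le CR-\log\beta.$$
With~(\ref{e:loss}) and~(\ref{e:kc}) this bounds $\E\Lambda$. The negative part of $\Lambda$ is bounded by Proposition~\ref{p:low}.
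\end{proof}

We turn to fixed orderings. Let $Q$ be the quantile function of $\sigma(x)$ for $x\sim\mu$, followed by $\sigma^{-1}$. Then $Q$ carries Lebesgue measure on $[0,1]$ to $\mu$, and under $\tP$ we may write $W_i=Q(U_{(i)})$, where $U_{(i)}$ are the order statistics of independent uniform variables $U_1,\dots,U_n$.

For interleaving and the Hilbert ordering, each dyadic cube of side $2^{-j}$ corresponds to a subinterval of $[0,1]$, which we call a \emph{cell of level $j$}. Its length lies between $c2^{-dj}$ and $C2^{-dj}$. We take the cells half-open, with the last one closed, and choose the version of $Q$ that maps every cell into the closure of its cube. Put
$$r_n:=\begin{cases}n^{1/3}(\log n)^{2/3},&d=2,\\ n^{(d-1)/(d+1)},&d\ge3.\end{cases}$$

\begin{proposition}[correcting the drift]\label{p:drift}
In Proposition~\ref{p:up} one can achieve $R\le Cr_n$ for interleaving, and $R\le Cn^{(d-1)/(d+1)}$ for the Hilbert ordering.
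\end{proposition}
\begin{proof}
Let $\xi=\eta\circ Q$. We need functions $O_t(u)$, nondecreasing in $t$, such that $(\xi(u)-\xi(v))^2\le O_t(u)$ whenever $|u-v|\le t$. For the Hilbert ordering we can take $O_t=Ct^{2/d}$, since consecutive cubes touch. For interleaving take
$$O_t(u)=C\sum_{j\ge0}4^{-j}\,\mathbf 1\{u\text{ is within $t$ of an endpoint of a cell of level }j+1\},$$
as one sees by considering the last level $j$ at which $u$ and $v$ share a cell. Its integral is at most $C\sum_j4^{-j}\min(1,t2^{dj})$.

Put $\omega(t)=t\log(2/t)$ for interleaving with $d=2$, and $\omega(t)=t^{2/d}$ in all other cases. Summing the series, we obtain
\begin{equation}\label{e:osc}
\int_0^1O_{sh}(u)\,du\le Cs\,\omega(h)\qquad(s\ge1,\ 0<h\le1).
\end{equation}

Let $B$ be the rate claimed for $R$, rounded up, and put $\ell=n/B$, $h=\sqrt\ell/n$. Let $M(u)$ be the number of points $U_i\le u$, and let $T$ consist of the numbers
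$$T_b=\lfloor M(b/B)/\sqrt\ell\rfloor,\qquad0\le b\le B.$$
The increments of $M$ between these nodes are binomial with mean $\ell$. So the integers $T_b-T_{b-1}-\lfloor\sqrt\ell\rfloor$ have bounded mean absolute value. Let $\nu$ make them independent, with probability $2^{-|z|}/3$ for the value $z$. Then $\tE[-\log\nu(T)]\le CB$.

Let $\hat M$ be the piecewise linear function with $\hat M(b/B)=\sqrt\ell\,T_b$. Let $\hat u_i$ be the smallest minimizer of $|\hat M(u)-i|$ on $[0,1]$, and put $y_i=\xi(\hat u_i)$. Except on an event of probability at most $Be^{-\ell/8}=o(1/n)$, each of the $B$ intervals contains at least $\ell/2$ points, and then the slope of $\hat M$ is everywhere at least $n/4$. In this case, for $u=U_{(i)}$,
$$|\hat u_i-u|\le\frac4n|\hat M(\hat u_i)-\hat M(u)|\le\frac8n|\hat M(u)-M(u)|=:h\Delta(u).$$
For $u\in(b/B,(b+1)/B]$ the difference $\hat M(u)-M(u)$ is within $\sqrt\ell$ of $\sum_{i}\psi_u(U_i)$, where
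$$\psi_u=(Bu-b)\mathbf 1_{(b/B,(b+1)/B]}-\mathbf 1_{(b/B,u]}.$$
This function has mean zero, is bounded by 1, and is supported on an interval of length $1/B$. Hence $\tE[\Delta(U_1)^2|U_1]\le C$. Chebyshev's inequality and~(\ref{e:osc}) give
$$\tE\sum_i(\xi(U_{(i)})-y_i)^2\le1+n\tE O_{h\Delta(U_1)}(U_1)\le1+Cn\sum_{s\ge0}4^{-s}\!\int_0^1\! O_{2^sh}\le1+Cn\,\omega(h).$$
Finally, $h=(nB)^{-1/2}$, and our choice of $B$ gives $n\omega(h)\le CB$ in each case.
\end{proof}

\begin{proposition}[the drift cannot be guessed]\label{p:guess}
(i) For interleaving, $\Omega(\eta)\le e^{-cr_n}$.

(ii) For every fixed ordering and uniform $\mu$, $\Omega(\mathrm{id})\le\exp(-cn^{(d-1)/(d+1)})$.
\end{proposition}
\begin{proof}
Let $\xi=\eta\circ Q$ in~(i) and $\xi=Q$ in~(ii), and put $\xi=0$ to the right of 1. Let $\ell$ be $n$ divided by the rate in question, rounded up, and let $h=\sqrt\ell/n$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a Poisson process of intensity $n$ on $(0,\infty)$.

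\emph{Reduction to one block.} It suffices to find an interval $I\subset[0,1]$ of length at least $c$ such that
\begin{equation}\label{e:block}
\E\exp\Big(-\frac18\sum_{i=1}^\ell\|\xi(s+\Gamma_i)-y_i\|^2\Big)\le1-c\qquad\text{for all }s\in I\text{ and all }y_i.
\end{equation}
Indeed, consider the blocks of indices $b\ell+1,\dots,(b+1)\ell$ for which $b\ell/n$ lies in the middle third of $I$. There are at least $cn/\ell$ of them. By Chernoff's bound, all the corresponding $\Gamma_{b\ell}$ lie in $I$ except with probability $e^{-cn}$. Applying~(\ref{e:block}) block by block, by the Markov property, we get
$$\E\exp\Big(-\frac18\sum_{i=1}^n\|\xi(\Gamma_i)-y_i\|^2\Big)\le e^{-cn}+(1-c)^{cn/\ell}.$$
The $U_{(i)}$ are distributed as the $\Gamma_i$ conditioned on $\Gamma_n\le1<\Gamma_{n+1}$, an event of probability at least $c/\sqrt n$. Since $n/\ell$ grows at least like a power of $n$, it follows that $\Omega\le e^{-cn/\ell}$.

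\emph{Proof of~(\ref{e:block}) in case (ii).} Take $I=[0,1/2]$. For $\ell/2\le i\le\ell$ the density of $\Gamma_i$ is at most $C/h$. The set of $u\in[0,1]$ with $\|Q(u)-y_i\|\le\kappa h^{1/d}$ has measure at most $(2\kappa)^dh$. Also, the probability that $s+\Gamma_\ell>1$ tends to zero. So for a small constant $\kappa$ each of these indices satisfies $\|\xi(s+\Gamma_i)-y_i\|>\kappa h^{1/d}$ with probability at least $3/4$. With probability at least $1/2$, at least half of them do. The sum in~(\ref{e:block}) is then at least $\kappa^2\ell h^{2/d}/4\ge c$.

\emph{The jumps of interleaving.} The $2^d$ children of a dyadic cube are visited in the lexicographic order of their indices in $\{0,1\}^d$. At the left end of a cell $Q$ tends to the lower corner of its cube, and at the right end to the upper corner. Consider the passage from the child $(0,\dots,0,0,1,\dots,1)$ to the next child $(0,\dots,0,1,0,\dots,0)$, where the single 1 is in position $e$. If the parent has side $2^{-j}$, then $Q$ jumps by $-2^{-j-1}v_e$, where
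$$v_e=(1,\dots,1,0,2,\dots,2),\qquad\text{with the $0$ in position }e.$$
The vectors $v_1,\dots,v_d$ span $\R^d$. Indeed, if $z$ is orthogonal to all of them, then $z\cdot(v_{e+1}-v_e)=0$ gives $z_e=2z_{e+1}$, and $z\cdot v_1=0$ then forces $z=0$.

Since $g/f$ is not constant, there are an $e$ and a dyadic cube $D_0$ on which $v_e\cdot\nabla(g/f)$ is bounded away from zero. The same then holds for $v_e\cdot\nabla\eta$, uniformly in $p$. Thus the cell of every dyadic cube $D\subset D_0$ of side $2^{-j}$ contains a point $t_D$ at which $\xi$ jumps by at least $c_12^{-j}$ in absolute value. This point is an endpoint of a cell of level $j+1$ but not of level $j$. Hence different cubes give different points.

Let $j^*$ be the last level at which all cells have length at least $4h$, so that $2^{-dj^*}$ is of order $h$. If $j<j^*$, then $[t_D-2h,t_D)$ and $(t_D,t_D+2h]$ each lie in one cell of level $j^*$. So there is a constant $j_1\ge1$ such that for $j\le j^*-j_1$
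\begin{equation}\label{e:jump}
|\xi(u)-\xi(v)|\ge c_12^{-j}-C2^{-j^*}\ge c_12^{-j-1}
\end{equation}
whenever $t_D-2h\le u<t_D<v\le t_D+2h$. The points $t_D$ of all these levels are at least $4h$ apart.

\emph{Proof of~(\ref{e:block}) in case (i).} Let $I$ be the left half of the cell of $D_0$, and let $\Gamma'$ be an independent copy of $\Gamma$. Since $(a-y)^2+(a'-y)^2\ge(a-a')^2/2$, the square of the left side of~(\ref{e:block}) is at most $\E e^{-\Sigma/16}$, where
$$\Sigma:=\sum_{i=1}^\ell\big(\xi(s+\Gamma_i)-\xi(s+\Gamma_i')\big)^2.$$
It is therefore enough to show that $\Sigma\ge c$ with probability at least $c$. By Donsker's theorem, with probability at least $c$ we have
$$|\Gamma_i-i/n|\le h/4\quad\text{and}\quad|\Gamma_i'-i/n-2h|\le h/4\qquad\text{for all }\ell/2\le i\le\ell.$$
Assume this event, and let $t_D\in I_s:=[s+2\ell/(3n),\,s+\ell/n]$ come from a level $j\le j^*-j_1$. At least $\sqrt\ell-1$ indices $i$ satisfy $t_D-3h/2\le s+i/n\le t_D-h/2$, and they all lie in $[\ell/2,\ell]$. For each of them~(\ref{e:jump}) applies to $u=s+\Gamma_i$ and $v=s+\Gamma'_i$. Different cubes $D$ give disjoint sets of indices.

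The interval $I_s$ lies in the cell of $D_0$. It contains at least $c(\ell/n)2^{dj}$ whole cells of level $j$, provided that $2^{-dj}\le c\ell/n$. Therefore
$$\Sigma\ge c\,\frac{\ell^{3/2}}n\sum_{j:\ Ch\le2^{-dj}\le c\ell/n}2^{(d-2)j}.$$
Since $(\ell/n)/h=\sqrt\ell$, the sum has at least $c\log n$ terms. For $d=2$ this gives $\Sigma\ge c\ell^{3/2}(\log n)/n\ge c$. For $d\ge3$ the last term alone gives $\Sigma\ge c\ell h^{2/d}\ge c$.
\end{proof}

We have $\epsilon_n=o(n^{(d-1)/(d+1)})$ for all $d\ge2$. Propositions~\ref{p:low}--\ref{p:guess} and Markov's inequality now yield the main result.

\begin{theorem}\label{t:fixed}
(i) Let the sample be ordered by interleaving. For every regular pair and every code,
$$P\{\Lambda\le cr_n\}\le e^{-cr_n}.$$
If the pair is describable and the code is ideal, then $\E|\Lambda|\le Cr_n$, and so
$$\E|\phi(A)|=\log N-nJ+\Theta(r_n).$$

(ii) For every fixed ordering, every code and $m=k$, one of the $d$ linear alternatives has $\Lambda\ge cn^{(d-1)/(d+1)}$ with probability at least $c$, and $\E\Lambda\ge cn^{(d-1)/(d+1)}$. For the Hilbert ordering, every describable pair and every ideal code, $\E|\Lambda|\le Cn^{(d-1)/(d+1)}$.
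\end{theorem}

\begin{remark}[Type II error: the critical dimension]\label{r:power}
The variable $L$ is a sum of independent bounded terms, with variance $nV$, where $c\le V\le C$. Fix $z\in\R$ and take the level $\alpha_n=2^{-nJ+z\sqrt{nV}}$. By Proposition~\ref{p:bench} and the central limit theorem, the best limiting power of any test at this level is $\Phi(z)$, where $\Phi$ is the standard normal distribution function. The test $G_\phi$ rejects when $L-\Lambda\ge nJ-z\sqrt{nV}$. So, for interleaving, an ideal code and a describable pair, its power tends to $\Phi(z)$ if $d=2$. If $d=3$, the power is at most $\Phi(z-c)+o(1)$ for every code. If $d\ge4$, it tends to zero for every code.
\end{remark}

\section{Homogeneity testing with data-dependent orderings}
The Type~I error is unaffected if the ordering depends on the joint sample, as long as it ignores the labels. Paths through the sample \cite{bmg} are of this kind. So are optimal transport ranks \cite{ds}, if the labels are read in a fixed order of the reference grid. We show that a simple modification of interleaving has the best rate in the whole class. Instead of cutting a box in the middle, we cut it at the median of its points.

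\begin{definition}[median ordering]
To order $s\ge1$ points at depth $j$, compare them by the coordinate number $1+(j\bmod d)$, breaking ties lexicographically. Call the point of rank $\lceil s/2\rceil$ the pivot. List the points below the pivot, then the pivot, then the points above it, ordering each of the two groups at depth $j+1$. The \emph{median ordering} applies this rule to the joint sample at depth~0.
\end{definition}

This ordering is effective, takes $O(n\log n)$ comparisons, and depends only on the coordinatewise ranks. Put $s_n:=n^{1-2/d}$ for $d\ge3$, and $s_n:=\log n$ for $d=2$.

\begin{proposition}[medians]\label{p:med}
For the median ordering there are nonrandom points $x_1,\dots,x_n$ in the cube such that $\tE\sum_i\|W_i-x_i\|^2\le Cs_n$.
\end{proposition}
\begin{proof}
Fix $i$. The point $W_i$ is a pivot at some depth $t\le\log n$. It lies in nested boxes $[0,1]^d=D_0\supset\dots\supset D_t$, cut out by the earlier pivots, which hold groups of $n=n_0>\dots>n_t\ge1$ points. The numbers $t$ and $n_j$, and the side kept at each cut, are not random. From $n_j/2-1\le n_{j+1}\le n_j/2$ we get $n_j\ge n2^{-j}/3$ and $\sum_j1/n_j\le2$.

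Given the earlier cuts, the group in $D_j$ is an i.i.d.\ sample from $\mu$ restricted to $D_j$. Hence the mass ratios $b_j=\mu(D_{j+1})/\mu(D_j)$ are independent, with laws $\mathrm{Beta}(n_{j+1}+1,n_j-n_{j+1})$, and they determine the boxes. We have
\begin{equation}\label{e:beta}
\tE b_j^2\le\tfrac14(1+3/n_j),\qquad\Var b_j\le C2^j/n.
\end{equation}
For $j\le\frac12\log n$ replace $b_j$ by $\min(b_j,3/4)$, and define the boxes from these new values. Independence and~(\ref{e:beta}) are preserved. Since $n_j\ge\sqrt n/3$ for such $j$, Hoeffding's inequality shows that the boxes change with probability at most $e^{-c\sqrt n}$.

\emph{Size of the boxes.} Let $\delta_j$ be the diameter of $D_j$, and let $\theta_j$ be the fraction of the cut side that is kept in $D_{j+1}$. The density $\mu$ varies on $D_j$ by a factor of at most $e^{C\delta_j}$, so
$$\theta_j\le b_je^{C\delta_j},\qquad1-\theta_j\ge c(1-b_j).$$
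By the second inequality, $\delta_j\le Ce^{-cj}$ for $j\le\frac12\log n$, and $\delta_j\le Cn^{-c}$ for the at most $\log n$ remaining values of $j$. Thus $\sum_j\delta_j\le C$ always. By the first inequality, each side of $D_j$ is then at most $C$ times the product of the $b_l$, $l<j$, that belong to its coordinate. There are at least $j/d-1$ of these, and~(\ref{e:beta}) gives
\begin{equation}\label{e:diam}
\tE\delta_j^2\le C4^{-j/d}.
\end{equation}

\emph{Stability of the boxes.} Let $D_j'$ and $\theta'_j$ come from another sequence $b_j'$. Let $\gamma_j$ be the largest difference between corresponding endpoints of the sides of $D_j$ and $D_j'$. Map both boxes affinely onto the unit cube. The two normalized images of $\mu$ are densities with values in $[c,C]$, and their ratio lies between $e^{-C\gamma_j}$ and $e^{C\gamma_j}$. So their marginal distribution functions differ by at most $C\gamma_j$ and have slopes at least $c$. It follows that $|\theta_j-\theta_j'|\le C(\gamma_j+|b_j-b_j'|)$. The new endpoint is a convex combination of two old ones, with weights $\theta_j$ and $1-\theta_j$. Therefore
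$$\gamma_{j+1}\le\gamma_j+C\delta_j(\gamma_j+|b_j-b_j'|).$$
If the sequences differ only at the index $j$, this and $\sum_l\delta_l\le C$ give $\gamma_t\le C\delta_j|b_j-b_j'|$.

Let $\zeta$ be the lower corner of $D_t$, and put $x_i=\tE\zeta$. The Efron--Stein inequality \cite{st} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Since $\delta_j$ is independent of $b_j$, it gives
$$\tE\|\zeta-x_i\|^2\le C\sum_{j<t}\tE\delta_j^2\,\Var b_j\le\frac Cn\sum_{j\le\log n}2^{j(1-2/d)}\le\frac{Cs_n}n.$$
Also $\tE\|W_i-\zeta\|^2\le C4^{-t/d}+Ce^{-c\sqrt n}$ by~(\ref{e:diam}). At most $2^t$ indices $i$ have depth $t$, so these terms too add up to at most $Cs_n$.
\end{proof}

\begin{proposition}[all orderings]\label{p:all}
For every ordering and uniform $\mu$, $\Omega(\mathrm{id})\le\exp(-cn^{1-2/d})$.
\end{proposition}
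\begin{proof}
Fix $y_1,\dots,y_n$. The balls of radius $\frac14n^{-1/d}$ about them have total volume at most $1/2$. Each sample point outside these balls contributes at least $n^{-2/d}/16$ to $\sum_i\|W_i-y_i\|^2$, whatever its position in the ordering. The points are independent, so $\Omega(\mathrm{id})\le(\frac12+\frac12e^{-n^{-2/d}/128})^n$.
\end{proof}

Apply Proposition~\ref{p:up} with constant $T$ and $y_i=\eta(x_i)$, noting that $\epsilon_n=o(n^{1-2/d})$ for $d\ge3$. Together with Proposition~\ref{p:low}(ii) this gives the following.

\begin{theorem}\label{t:adapt}
Let $d\ge3$. For the median ordering, every describable pair and every ideal code, $\E|\Lambda|\le Cn^{1-2/d}$. For every ordering, every code and $m=k$, one of the $d$ linear alternatives has $\Lambda\ge cn^{1-2/d}$ with probability at least $c$, and $\E\Lambda\ge cn^{1-2/d}$.

For $d=2$, the median ordering, every computable regular pair and every ideal code, $\E|\Lambda|\le C\log n$.
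\end{theorem}

In particular, with medians the optimal power $\Phi(z)$ of Remark~\ref{r:power} is attained for $d=3$ as well. For $d\ge4$ no ordering makes the loss $o(\sqrt n)$ in probability under all the linear alternatives.

\section{Component independence testing}\label{s:ind}
Let $Z_1,\dots,Z_{2m}$ be i.i.d.\ with density $f$ on $[0,1]^{d_1}\times[0,1]^{d_2}$, and put $d=d_1+d_2$, $n=2m$. The test $I_\phi$ of \cite{rs} takes the first half of the sample as $X$. It forms $Y$ from the second half by permuting each of the two components at random, and applies $G_\phi$ to $X$ and $Y$. Here $d\ge2$ even for real components, so the choice of an ordering cannot be avoided.

Let $f_1,f_2$ be the marginal densities and $g(u,v)=f_1(u)f_2(v)$. Assume that $f$ is positive and continuously differentiable, and that the components are dependent. Then $(f,g)$ is regular. If $f$ is computable or of class $C^4$, so is $g$. Define $L$ and $\Lambda$ from $X$ and $Y$ as before. Thus $\Lambda$ measures what is lost after the sample has been split, and not the cost of splitting it.

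The elements of $Y$ are not independent. Let $P^\circ$ be the actual law of $(X,Y)$, and let $P$ be, as before, the law of two independent i.i.d.\ samples from $f$ and $g$. The next statement is the second moment bound of \cite{ph}, with a proof adapted to our assumptions.

\begin{proposition}[permuted samples]\label{p:perm}
For every event $F$, $P^\circ(F)\le C\sqrt{P(F)}$.
\end{proposition}
\begin{proof}
Let $\kappa=f/g$ and $Y_i=(u_i,v_i)$. Then $dP^\circ/dP$ is the average of $\prod_i\kappa(u_i,v_{\pi(i)})$ over all permutations $\pi$. Let $\mathcal M$ be the operator on $L^2(f_1)$ with kernel $\int\kappa(u,v)\kappa(u',v)f_2(v)\,dv$. It is a positive semidefinite Markov operator with finite trace, and its kernel is at least $c$. So its eigenvalues satisfy $1=\lambda_0>1-c\ge\lambda_1\ge\dots\ge0$ and $\sum_j\lambda_j<\infty$. Expanding the square and integrating along cycles, we get
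$$\E\Big(\frac{dP^\circ}{dP}\Big)^2=\frac1{m!}\sum_\pi\ \prod_{\text{cycles }\gamma\text{ of }\pi}\operatorname{tr}\mathcal M^{|\gamma|}.$$
By the cycle index formula, this is the sum of all monomials of degree $m$ in $\lambda_0,\lambda_1,\dots$. It is therefore at most $\prod_{j\ge1}(1-\lambda_j)^{-1}\le C$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Combining this with Theorems~\ref{t:fixed} and~\ref{t:adapt} and Markov's inequality, we obtain the last result.

\begin{theorem}
For the test $I_\phi$ with interleaving and any code, $P^\circ\{\Lambda\le cr_n\}\le Ce^{-cr_n}$. If the code is ideal and $f$ is computable or of class $C^4$, then $P^\circ\{|\Lambda|>tr_n\}\le C/\sqrt t$ for all $t>0$. With the median ordering the latter bound holds with $s_n$ in place of $r_n$, provided that $f$ is computable when $d=2$.

In particular, for two real components with a computable density, the loss is of exact order $n^{1/3}(\log n)^{2/3}$ in probability with interleaving, and is $O(\log n)$ in probability with medians.
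\end{theorem}

\end{document}
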